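# No Finite Set of Monadic Independence Axioms Characterizes Single-Link Search over Chordal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiang introduced the algorithm LIM as an abstraction of single-link search over chordal graphs. He showed that two independence axioms, Composition and Strong Transitivity, guarantee that it learns an I-map. We show that no finite set of axioms quantifying over sets of variables can turn this sufficient condition into an exact one. This is so whether success is required on every search path or only on some path. It holds already among strictly positive discrete models that satisfy Composition, when the number of values of a variable is unrestricted.

We also determine how large an exact characterization for $n$ variables must be. Universal axioms need $(1/2+o(1))n^2$ independence statements in a single axiom for success on every path, and $2^{n+O(\log n)}$ for success on some path. An axiom with $o(n^2)$ statements and $o(n/\log n)$ quantifier alternations needs $\Omega(n)$ quantified sets, and $O(n)$ sets suffice.

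**Keywords:** belief networks, learning, conditional independence, axiomatization, lower bounds.

## 1 Introduction

Many algorithms learn a belief network by adding one link at a time. Such a search can miss dependences, as Xiang, Wong and Cercone showed for pseudo-independent models [17]. To find out which models are safe, Xiang [16] abstracted the search over chordal graphs into an algorithm called LIM and set out to describe its learnable models by independence axioms. He proved that Composition and Strong Transitivity together are sufficient, and he gave examples of failure when either is violated.

It is reasonable to hope for an exact description of the same kind. Finite lists of axioms characterize the models that are represented perfectly by undirected graphs [11] and by chordal graphs [3]. Composition alone guarantees that greedy equivalence search over directed graphs succeeds in the large-sample limit [2]. For chordal search with deletions, the axioms of undirected graphs give a similar guarantee [1].

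We prove that no such description exists for LIM. Our lower bounds concern discrete models with $n$ variables and no bound on the number of values. They hold even if strict positivity and Composition are assumed in advance.

- A system of universal axioms, finite or not, that characterizes success on every search path contains an axiom with at least $\binom{n-4}{2}$ independence statements. Axioms with $\binom n2+1$ statements suffice. For success on some path, the corresponding bounds are $2^{n-6}$ and $\binom n2 2^{n-2}$.
- Existential quantifiers and arbitrary side conditions do not give a finite characterization either. For some $c>0$ and all large $n$, no axiom with at most $cn$ quantified sets, $cn^2$ statements and $cn/\log n$ quantifier blocks is exact. On a suitable distribution of learnable models, every sufficient condition of that size holds with probability at most $2^{-cn}$.
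- There is an exact axiom with $O(n)$ quantified sets in $O(\log n)$ blocks. So the linear bound on the number of sets is tight.

The closest earlier impossibility results are those of Studený [14] and Sullivant [15]. They show that the implications valid for discrete and for Gaussian independence have no finite basis. Our question is different: the model is known to be probabilistic, and the axioms have only to predict what an algorithm does with it. In allowing alternating set quantifiers, our result is nearer to the theorem of Mayhew, Newman and Whittle on matroid representability [9]. Its proof uses circuit complexity. We show that the order in which LIM adds links can encode a constraint problem with $\Theta(n^2)$ unknown bits, and we apply to that problem the method of Rossman [12].

Section 2 gives the background, and Section 3 defines what counts as a characterization. Section 4 constructs the models. Universal axioms are treated in Section 5 and general axioms in Section 6. Section 7 discusses the scope of the results. Three proofs are deferred to the Appendix.

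## 2 Background

Let $N$ be a set of $n$ variables, each with finitely many values. A *probabilistic domain model* (PDM) is a joint distribution over $N$. For disjoint $X,Y,Z\subseteq N$, the *statement* $I(X,Z,Y)$ says that $X$ and $Y$ are independent given $Z$. It is trivially true when $X$ or $Y$ is empty. Every PDM satisfies Symmetry, Decomposition, Weak Union and Contraction [11]. The two further axioms used in [16] are the following, for disjoint sets.

**Composition** $I(X,Z,Y)\ \&\ I(X,Z,W)\Longrightarrow I(X,Z,Y\cup W)$.

**Strong Transitivity** $I(X,Y\cup V,Z)\ \&\ I(Y,Z\cup V,W)\Longrightarrow I(X,Y\cup V,Z\cup W)$.

We write $\mathcal P_n$ for the class of strictly positive PDMs over $N$ that satisfy Composition. An undirected graph on $N$ is an *I-map* of a PDM if $I(X,Z,Y)$ holds whenever $Z$ separates $X$ from $Y$ in the graph. The complete graph is always an I-map. Logarithms are to base 2.

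A graph is *chordal* if it has no chordless cycle of length four or more. Adding a new node whose neighbors form a complete set preserves chordality. Let $G$ be chordal and let $e=\{x,y\}$ be a missing link. We write $C_G(e)$ for the set of common neighbors of $x$ and $y$. This set is complete, since two nonadjacent members would form a chordless cycle with $x$ and $y$. We call $e$ *eligible* if $G+e$ is chordal.

LIM starts from the empty graph. In one *step* it adds an eligible link $e=\{x,y\}$ for which $I(x,C_G(e),y)$ is false. A *run* is a sequence of steps that continues until no step is possible.

In [16] the candidate links are called type 1 and type 2. Together these are the missing links $e$ for which $C_G(e)$ separates the two ends, and adding one preserves chordality [16, proof of Theorem 1]. Conversely, if $C_G(e)$ does not separate the ends, a shortest path avoiding it forms a chordless cycle with $e$. So these links are exactly the eligible ones.

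We use the following standard fact [7, Lemma 2.21].

**Lemma 1** *If $G\subseteq G'$ are chordal graphs on the same nodes, then $G'$ can be obtained from $G$ by adding links one at a time so that every intermediate graph is chordal.*

A node is *universal* if it is adjacent to all other nodes. Making a node universal preserves chordality. By Lemma 1, every node that is not universal is therefore an end of some eligible link.

## 3 What Counts as a Characterization

The outcome of LIM depends on its search path, so there are two notions of learnability.

**Definition 2** *A PDM is* always learnable *if every run of LIM ends in an I-map. It is* sometimes learnable *if some run does.*

Corollary 18 of [16] gives Composition and Strong Transitivity as a sufficient condition for being always learnable. Since we are proving lower bounds, we take a liberal view of what might replace them.

**Definition 3** *An* axiom *over $N$ is a sentence*
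$$\mathsf q_1X_1\ \cdots\ \mathsf q_rX_r\ \ \varphi ,$$
*where each $\mathsf q_i$ is $\forall$ or $\exists$ and each $X_i$ ranges over the subsets of $N$. For each choice of $X_1,\dots,X_r$, the* instance *$\varphi$ is a Boolean function of at most $\ell$ independence statements. The function and the statements may depend on $X_1,\dots,X_r$ in any way, but not on the model.*

*We say that the axiom has $r$ quantifiers and $\ell$ statements. A* block *is a maximal sequence of consecutive quantifiers of one kind. The axiom is* universal *if all its quantifiers are $\forall$.*

For example, Strong Transitivity is universal, with five quantifiers and three statements. The definition allows set operations, disjointness conditions and quantifiers over single variables. It also allows side conditions on cardinalities or on an ordering of $N$.

Any finite list of monadic second-order sentences about $I$ can be conjoined and put in prenex form. For each $N$ this gives one axiom, with $r$ and $\ell$ independent of $n$. Our bounds also allow an unrelated axiom for each $n$.

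A system of axioms *characterizes* a property within a class of PDMs if a member of the class has the property exactly when it satisfies every axiom of the system.

## 4 Models That Steer the Search

In our models most pairs of variables are dependent given every set. The remaining pairs are disjoint, and rules determine when they are dependent.

**Definition 4** *A* rule system *$R$ on $N$ consists of a collection of disjoint two-element sets, called* guarded pairs*, and a collection of rules. A* rule *is a pair $(S,Q)$ of disjoint subsets of $N$ such that every guarded pair contained in $S\cup Q$ is contained in $S$. The rule* opens *a guarded pair $e$ at a set $C\subseteq N\setminus e$ if*
$$e\subseteq S\subseteq C\cup e\qquad\text{and}\qquad Q\cap C=\emptyset .$$

Lemma 5 shows that every rule system comes from a distribution. It is proved in the Appendix.

**Lemma 5** *For every rule system $R$ on $N$ there is a model $M(R)\in\mathcal P_n$ with the following property. For nonempty $X$ and $Y$, $I(X,C,Y)$ holds iff $X\cup Y$ is a guarded pair that no rule opens at $C$.*

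We use two consequences throughout.

**(F)** If $G\subseteq G'$ are chordal and no link of $G'\setminus G$ is guarded, then LIM can go from $G$ to $G'$. This follows from Lemma 1. We call it a *free move*.

**(O)** When LIM adds a guarded link $e$ to $G$, some rule $(S,Q)$ opens $e$ at $C_G(e)$. Every pair in $S$ other than $e$ is then already a link, because $C_G(e)$ is complete.

Call $R$ *completable* if some run on $M(R)$ ends in the complete graph. With four more variables, completability can be turned into either notion of learnability. Let $R$ be a rule system on $N_0$, and let $N=N_0\cup\{x,y,z,w\}$. We define two extensions of $R$ to $N$.

The system $R^\bullet$ has one more guarded pair, $\{x,z\}$, and one more rule, $(N,\emptyset)$.

The system $R^\circ$ has two more guarded pairs, $\{x,z\}$ and $\{y,w\}$, and the following additional rules:

- $(\{x,z,w\},\emptyset)$, and $(\{x,z\},\{u\})$ for each $u\in N_0\cup\{y\}$;
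- $(\{x,y,w\},\emptyset)$, and $(\{y,w\},\{u\})$ for each $u\in N_0\cup\{z\}$;
- $(e\cup\{x,w\},\emptyset)$ for each guarded pair $e$ of $R$.

Thus in $M(R^\circ)$,
$$I(x,C,z)\iff C=N_0\cup\{y\},\qquad\quad I(y,C,w)\iff C=N_0\cup\{z\}.\tag{1}$$
This is the four-variable trap of [16, Example 10], arranged so that LIM can fall into it only after completing $N_0$.

**Lemma 6** *The following are equivalent.*

1. *$R$ is completable.*
2. *$M(R^\bullet)$ is sometimes learnable.*
3. *$M(R^\circ)$ is not always learnable.*

Proof:

A sequence of steps for $R$ is also one for either extension, with the new nodes left isolated. In the other direction, suppose that a run for an extension makes $N_0$ complete, and that it adds each guarded pair of $R$ through a rule of $R$. Restrict its graphs to $N_0$. They remain chordal, and a set $C$ of common neighbors becomes $C\cap N_0$. A rule of $R$ that opens a pair at $C$ also opens it at $C\cap N_0$. Hence $R$ is completable. We call this the restriction argument.

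$1\Rightarrow2$. Complete $N_0$. Make a free move to the graph in which only $\{x,z\}$ is missing, and add that link by the rule $(N,\emptyset)$.

$2\Rightarrow1$. In $M(R^\bullet)$ every pair is dependent given all other variables, so only the complete graph is an I-map. By (O), the rule $(N,\emptyset)$ can supply only the last link of that graph. No other rule opens $\{x,z\}$, so the last link is $\{x,z\}$. The restriction argument applies.

$1\Rightarrow3$. Complete $N_0$. By a free move, make every node of $N_0$ universal and add the path $x-y-z-w$. The links $\{x,z\}$ and $\{y,w\}$ are rejected by (1), and $\{x,w\}$ is not eligible. So LIM halts. The graph is not an I-map, because $x$ and $w$ are dependent given all other variables.

$3\Rightarrow1$. Let a run end in a graph $G$ that is not complete. Every eligible link $e$ of $G$ is guarded, and no rule opens it at $C_G(e)$. By (1) and the remark after Lemma 1:

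- if $x$ is not universal, then $\{x,z\}$ is missing and $C_G(\{x,z\})=N_0\cup\{y\}$;
- if $w$ is not universal, then $\{y,w\}$ is missing and $C_G(\{y,w\})=N_0\cup\{z\}$.

Suppose that both $x$ and $w$ are universal. Then an eligible link $e$ exists and is a guarded pair of $R$. The rule $(e\cup\{x,w\},\emptyset)$ opens it, which is a contradiction.

By symmetry we may therefore assume that $x$ is not universal. Then $N_0$ is complete, and $w$ is not a common neighbor of $x$ and $z$. So $w$ is not universal, and the second item shows that $w$ is adjacent to $z$. Hence $w$ is not adjacent to $x$. By (O), the run never used a rule $(e\cup\{x,w\},\emptyset)$. The restriction argument applies. □

## 5 Inadequacy of Universal Axioms

The axioms considered in [16] are all universal. Theorem 7 shows that an exact system of this form needs an axiom with one statement for almost every pair of variables.

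**Theorem 7** *Let $n\ge6$. Every system of universal axioms that characterizes the always learnable models within $\mathcal P_n$ contains an axiom with at least $\binom{n-4}{2}$ statements. Some system of universal axioms, each with at most $\binom n2+1$ statements, characterizes them among all PDMs over $N$.*

Proof:

Let $|N_0|=n-4$. Let $R_0$ be the system on $N_0$ with no guarded pair and no rule. For each pair $e\subseteq N_0$, let $R_e$ have the single guarded pair $e$ and no rule. Then $R_0$ is completable and $R_e$ is not.

By Lemma 6, $M(R_0^\circ)$ violates some instance $\varphi$ of some axiom, while every $M(R_e^\circ)$ satisfies $\varphi$. The models $M(R_0^\circ)$ and $M(R_e^\circ)$ differ only on statements $I(X,C,Y)$ with $X\cup Y=e$. So $\varphi$ involves such a statement for each of the $\binom{n-4}2$ pairs $e$.

For the upper bound, consider any PDM and a run that ends in a graph $G$ which is not an I-map. Record the test that admitted each link of $G$, the test that rejects each eligible missing link, and one false statement asserted by $G$. These are at most $\binom n2+1$ statements. Every PDM that gives them the same truth values has the same unsuccessful run. Take one axiom forbidding each such record. □

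For success on some path, the number of statements is exponential.

**Theorem 8** *Let $n\ge6$. Every system of universal axioms that characterizes the sometimes learnable models within $\mathcal P_n$ contains an axiom with at least $2^{n-6}$ statements. Universal axioms with $\binom n2 2^{n-2}$ statements suffice among all PDMs over $N$.*

Proof:

Fix a pair $e\subseteq N_0$. The model $M(R_e^\bullet)$ is not sometimes learnable, so it violates an instance $\varphi$.

For $C\subseteq N_0\setminus e$, obtain $R_{e,C}$ from $R_e$ by adding the rule $(e\cup C,\ N_0\setminus(e\cup C))$. This system is completable: add all links inside $e\cup C$ except $e$, then add $e$, and finish by a free move. Hence $M(R_{e,C}^\bullet)$ satisfies $\varphi$. It differs from $M(R_e^\bullet)$ only on statements $I(X,Z,Y)$ with $X\cup Y=e$ and $Z\cap N_0=C$. So $\varphi$ involves a different statement for each of the $2^{n-6}$ sets $C$.

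For the upper bound, the statements $I(x,C,y)$ with single variables $x$ and $y$ determine all others, by Decomposition, Weak Union and Contraction. Forbid each pattern of their truth values that belongs to a model which is not sometimes learnable. □

## 6 The Size of a General Characterization

Theorems 7 and 8 leave open the possibility of a short characterization with existential quantifiers, since one such quantifier can range over exponentially many statements. We now exclude it. We first encode a constraint problem in a rule system, and then choose instances of the problem that short axioms cannot tell apart.

### 6.1 Encoding constraints in the search

**Definition 9** *A* nesting problem *consists of a finite set $K$, a bipartite graph with sides $A,B$ and edge set $J$, and a family $\mathcal T_v$ of subsets of $K$ for each $v\in A\cup B$. For each $a\in A$, the members of $\mathcal T_a$ have equal size. A* solution *is a choice of sets $T_v\in\mathcal T_v$ such that $T_a\subseteq T_b$ for every edge $ab\in J$.*

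We associate a rule system with such a problem. Its nodes are:

- the elements of $K$;
- a guarded pair $\{v,v'\}$ for each $v\in A\cup B$;
- a guarded pair $e_0$, and a guarded pair $e_j$ for each $j\in J$.

All these nodes are distinct. Let $H_0=K\cup e_0\cup\{v':v\in A\cup B\}$. Let $E_v$ be the union of the pairs $e_j$ over the edges $j$ at $v$. The rules are:

**(R1)** $(H_0,\ \emptyset)$;

**(R2)** $(e_{ab}\cup\{a,b\}\cup T,\ \emptyset)$, for $ab\in J$ and $T\in\mathcal T_a$;

**(R3)** $(\{v,v'\}\cup e_0\cup E_v\cup T,\ K\setminus T)$, for $v\in A\cup B$ and $T\in\mathcal T_v$.

The set $T_v$ will be the neighborhood of $v$ in $K$ at the moment when $\{v,v'\}$ is added. Every $v$ uses the same set $K$, so a run can make many more choices than there are nodes.

**Lemma 10** *The rule system is completable iff the nesting problem has a solution.*

Proof:

*From a run to a solution.* Consider a run that ends in the complete graph. The link $\{v,v'\}$ can be added only through a rule (R3) for $v$. Let $T_v$ be the set $T$ of that rule.

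By (O), the link $e_0$ and the links $e_j$ for the edges $j$ at $v$ are added before $\{v,v'\}$. None of them is added through a rule (R3) for $v$, since (O) would then require $\{v,v'\}$ to come first. This holds for every $v$. So $e_0$ is added through (R1), and each $e_j$ is added through (R2).

Once $e_0$ is present, every $v'$ is adjacent to all of $K$, by (O). When $\{v,v'\}$ is added, the common neighbors of $v$ and $v'$ in $K$ are exactly $T_v$. So at that moment the neighbors of $v$ in $K$ are exactly $T_v$.

Let $ab\in J$. When $e_{ab}$ is added, both $a$ and $b$ are adjacent to all of some $T\in\mathcal T_a$. This happens before $\{a,a'\}$ and $\{b,b'\}$ are added. Hence $T\subseteq T_a$ and $T\subseteq T_b$. Since $|T|=|T_a|$, we obtain $T_a=T\subseteq T_b$.

*From a solution to a run.* Let the sets $T_v$ form a solution. By a free move, add all links inside $H_0$ except $e_0$. Add $e_0$ by (R1). By another free move, join each $a\in A$ to $T_a$.

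We now process the nodes of $B$ one at a time. Between these rounds the graph has the following form.

- There is a complete set $H\supseteq H_0$, disjoint from $A$. Initially $H=H_0$.
- Each $a\in A$ has a neighborhood $D_a\subseteq H$ that contains no node $v'$ and satisfies $D_a\cap K=T_a$.
- All other nodes are isolated.

To process $b$, put $D=(H\setminus(K\cup\{b'\}))\cup T_b$. If $ab\in J$, then $T_a\subseteq T_b$ and hence $D_a\subseteq D$. The round has three stages.

1. Join $b$ to $D$ and to each $a$ with $ab\in J$. For each such $a$, join both nodes of $e_{ab}$ to $D_a\cup\{a,b\}$. The resulting graph is chordal, with or without any of the links $e_{ab}$. To see this, remove the nodes of $E_b$, then those of $A$, then $b$. Each has a complete neighborhood when it is removed. So the joining is a free move, and the links $e_{ab}$ are then eligible in turn. The common neighbors of $e_{ab}$ are $D_a\cup\{a,b\}$, so (R2) with $T=T_a$ opens it. Add all these links.

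2. Make $H\cup E_b$ complete. The resulting graph is chordal with or without $\{b,b'\}$, as we see by removing the nodes of $A$ and then $b$. No new link is guarded, so this is a free move. The common neighbors of $b$ and $b'$ are now $D\cup E_b$. This set contains $e_0\cup E_b$ and meets $K$ in $T_b$. Add $\{b,b'\}$ by (R3).

3. Join $b$ to the rest of $H$ by a free move. Replace $H$ by $H\cup E_b\cup\{b\}$. The graph again has the stated form.

After these rounds, $H$ contains every node outside $A$. Take the nodes $a\in A$ in turn. Enlarge the neighborhood of $a$ to $(H\setminus(K\cup\{a'\}))\cup T_a$, and add $\{a,a'\}$ by (R3). Then join $a$ to the rest of $H$ and put it into $H$. At each of these stages the nodes outside $H$ have neighbors only in $H$, so the graph is chordal. The run ends in the complete graph. □

### 6.2 A planted problem

Let $m$ be a large integer, and put
$$\Sigma=\mathbb F_2^m,\qquad \lambda=2^m,\qquad s=\lfloor m/800\rfloor .$$
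Let $A$ consist of four classes of $m$ nodes each, and let $|B|=20m$. Each $b\in B$ will have one neighbor in each class. For a map $\alpha:A\to\Sigma$, we write $\alpha(b)$ for the sum of $\alpha(a)$ over the four neighbors $a$ of $b$.

The next lemma is the usual counting argument for sparse parity-check codes [5]. Its proof is in the Appendix.

**Lemma 11** *The edge set $J$ can be chosen so that, for uniformly random $\alpha$, any $2s$ or fewer of the values $\alpha(b)$ are independent and uniform in $\Sigma$.*

Fix such a $J$. A *table* is an array $\xi\in\{0,1\}^{B\times\Sigma}$. It is *solvable* if there is an $\alpha$ with $\xi(b,\alpha(b))=1$ for every $b\in B$.

Let $\xi$ be a random table whose entries are independently equal to 1 with probability $\frac12\lambda^{-1/4}$. Then
$$\Pr[\xi\text{ is solvable}]\le\lambda^{4m}\lambda^{-5m}=\lambda^{-m}.\tag{2}$$
Choose $\alpha$ uniformly and independently of $\xi$. Obtain $\xi^*$ from $\xi$ by setting all the entries $(b,\alpha(b))$ to 1. The table $\xi^*$ is always solvable.

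By a *circuit* we mean a circuit of AND and OR gates of unbounded fan-in, in which any wire may be negated. Lemma 12 shows that a shallow circuit rarely notices the planted solution. Its proof, in the Appendix, follows Rossman's argument for planted cliques [12]. Li, Razborov and Rossman [8] extended that argument to other fixed patterns. We need a pattern and a depth that both grow with $m$, so we give the full proof.

**Lemma 12** *For all large $m$, every circuit $\Gamma$ with at most $\lambda^{s/8}$ wires and depth at most $m/(4\log(20m^2))$ satisfies*
$$\Pr[\Gamma(\xi)\ne\Gamma(\xi^*)]\le\lambda^{-1/5}.$$

### 6.3 The lower bound

We can now prove the main result.

**Theorem 13** *There is a constant $c>0$ such that the following holds for all large $n$ and for each of the two notions of learnability. There is a random pair $(M^+,M^-)$ of models in $\mathcal P_n$ such that:*

1. *$M^+$ is learnable and $M^-$ is not;*
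2. *each axiom with at most $cn$ quantifiers, $cn^2$ statements and $cn/\log n$ blocks has the same truth value in $M^+$ and $M^-$ with probability at least $1-2^{-cn}$.*

Proof:

Let $m=\lfloor(n-6)/216\rfloor$, and take $A$, $B$ and $J$ from Section 6.2. Let $K$ have $n-6-208m\ge8m$ elements, including the triples in $\{1,2,3,4\}\times\{1,\dots,m\}\times\{0,1\}$. For a class $i$ and $\sigma\in\Sigma$, put
$$[\sigma]_i=\{(i,h,\sigma_h):1\le h\le m\}\subseteq K .$$
A table $\xi$ defines a nesting problem as follows. For $a$ in class $i$, let $\mathcal T_a=\{[\sigma]_i:\sigma\in\Sigma\}$. For $b\in B$, let
$$\mathcal T_b=\bigl\{[\sigma^1]_1\cup\dots\cup[\sigma^4]_4\ :\ \xi(b,\sigma^1+\dots+\sigma^4)=1\bigr\}.$$
Choosing the sets $T_a$ amounts to choosing a map $\alpha$. A suitable $T_b$ then exists iff $\xi(b,\alpha(b))=1$. So the problem has a solution iff $\xi$ is solvable.

Let $R_\xi$ be the associated rule system. It has $|K|+48m+2+160m=n-4$ nodes. By Lemmas 6 and 10, $M(R_\xi^\bullet)$ is sometimes learnable iff $\xi$ is solvable, and $M(R_\xi^\circ)$ is always learnable iff $\xi$ is not solvable.

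Draw $(\xi,\xi^*)$ as in Section 6.2, conditioned on $\xi$ not being solvable. Put
$$(M^+,M^-)=\begin{cases}\bigl(M(R_{\xi^*}^\bullet),\,M(R_\xi^\bullet)\bigr)&\text{for sometimes learnable},\\[2pt] \bigl(M(R_{\xi}^\circ),\,M(R_{\xi^*}^\circ)\bigr)&\text{for always learnable.}\end{cases}$$
This gives the first assertion.

For the second, we express the truth value of an axiom in $M(R_\xi^\bullet)$ or $M(R_\xi^\circ)$ as a circuit in $\xi$, by the standard translation of quantifiers into gates [4]. The nodes and guarded pairs do not depend on $\xi$. Each possible rule is either always present, or present exactly when one particular entry of $\xi$ is 1. By Lemma 5, each statement is therefore a constant or the negation of an OR of entries of $\xi$.

Let the axiom have $r$ quantifiers, $\ell$ statements and $d$ blocks. Each of its $2^{nr}$ instances is an OR of at most $2^\ell$ ANDs of statements and negated statements. Each block contributes one more layer of gates. The circuit has depth at most $d+3$, and its number of wires is at most
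$$2^{nr}\bigl(2+2^\ell(\ell+1)+20m\lambda\ell\bigr)\le2^{2cn^2+O(n)} .$$
Since $m=\Theta(n)$ and $\lambda^{s/8}=2^{\Theta(n^2)}$, Lemma 12 applies when $c$ is small enough and $n$ is large. By (2), the conditioning at most doubles the probability of disagreement. Finally, $2\lambda^{-1/5}\le2^{-cn}$ for small $c$ and large $n$. □

The theorem limits partial characterizations as well as exact ones.

**Corollary 14** *For each of the two notions of learnability, the following hold.*

1. *No finite set of monadic second-order sentences about $I$, even with arbitrary model-independent side conditions, characterizes the learnable models among the strictly positive PDMs that satisfy Composition.*
2. *Let $n$ be large, and let an axiom obey the bounds of Theorem 13. If it is sufficient for learnability within $\mathcal P_n$, then it holds in the learnable model $M^+$ with probability at most $2^{-cn}$. If it is necessary, then it fails in the unlearnable model $M^-$ with probability at most $2^{-cn}$.*

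Proof:

A sufficient axiom is always false in $M^-$, and a necessary axiom is always true in $M^+$. This gives the second assertion, and it shows that no axiom within the bounds is both. A fixed finite set of sentences is within the bounds for all large $n$. □

### 6.4 A matching upper bound

The linear bound on the number of quantifiers cannot be improved. The proof bisects a run, in the manner of Savitch [13].

**Theorem 15** *For each of the two notions of learnability, there is an axiom with $O(n)$ quantifiers, $O(\log n)$ blocks and one statement that characterizes the learnable models among all PDMs over $N$.*

Proof:

Read an axiom as a game between a prover ($\exists$) and a refuter ($\forall$). A move of $k$ bits takes $\lceil k/n\rceil$ quantifiers. The first player to make an ill-formed move loses, and moves made after the game is decided are ignored.

Consider the claim that steps of LIM lead from a graph $G_1$ to a graph $G_2\supseteq G_1$. If the graphs are equal, the claim is true. If they differ by one link, it is true iff both are chordal and the test for that link fails. Otherwise the prover selects half of the links of $G_2\setminus G_1$, rounded up, using one bit for each link of $G_2\setminus G_1$. Adding the selected links to $G_1$ gives an intermediate graph, which splits the claim in two. The refuter chooses which half is to be defended.

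By induction, the prover has a winning strategy iff the claim is true. There are $O(\log n)$ rounds. The lengths of the prover's moves decrease geometrically, so the moves have $O(n^2)$ bits in total and take $O(n)$ quantifiers.

To assert that a model is sometimes learnable, the prover names a chordal graph $G$. The refuter then makes one of three challenges:

1. that $G$ cannot be reached from the empty graph, which starts the game above;
2. that some eligible link of $G$, which the refuter names, can still be added;
3. that some statement asserted by $G$, which the refuter names, is false.

Each play is decided by at most one statement.

To assert that a model is not always learnable, the prover also names a statement asserted by $G$. The third challenge is replaced by the challenge that this statement is true. The negation of the resulting axiom characterizes the always learnable models. □

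## 7 Remarks

Composition and Strong Transitivity can be weakened or supplemented, but by Corollary 14 no finite list of such axioms will be exact. The obstacle lies in the restriction to chordal graphs. Consider a directed acyclic graph to which no arc can be added by a single-link test. Each variable is then independent of each remaining nondescendant given its parents, and Composition makes the graph an I-map. This is the argument of Chickering and Meek [2]. So directed single-link search with exact tests succeeds on all of $\mathcal P_n$, including every model $M(R^\bullet)$ on which all runs of LIM fail. In particular, the generalization conjecture of [16] does not hold for directed search of this kind.

If the number of blocks is unrestricted, Theorem 13 still shows that an exact axiom with at most $cn^2$ statements has more than $cn/\log n$ quantifiers. We have not closed the remaining factor of $\log n$, and a stronger lower bound would settle an open problem in circuit complexity. Suppose that learnability, as a function of the at most $4^n$ statements, had formulas of fan-in two and depth $O(n)$. Cut such a formula into layers of depth $\lfloor\log n\rfloor$. At each cut, let the prover announce values for the at most $n$ gates that feed the current gate, consistent with its claimed value, and let the refuter choose one of them. This gives an axiom with $O(n/\log n)$ quantifiers and one statement. The function is in NP or coNP, according to the notion of learnability. So a lower bound of larger order than $n/\log n$ would show that NP is not contained in nonuniform $\mathrm{NC}^1$.

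Our models are dense, and the variables in Theorem 13 can have a number of values that is doubly exponential in $n$. The axioms of [16] place no restriction on either feature. We make no claim about characterizations confined to binary, Gaussian or faithful models. Nor do we treat the particular path chosen by a greedy score, which depends on the strengths of the dependences as well as on the relation $I$.

## Appendix: Proofs

**Lemma 5** *For every rule system $R$ on $N$ there is a model $M(R)\in\mathcal P_n$ with the following property. For nonempty $X$ and $Y$, $I(X,C,Y)$ holds iff $X\cup Y$ is a guarded pair that no rule opens at $C$.*

Proof:

Let $Z_0,\dots,Z_{k+1}$, with $k\ge0$, be disjoint nonempty subsets of $N$, of which $Z_1,\dots,Z_k$ are singletons. For $u\in\{-1,1\}^N$, let $\chi_i(u)$ be the product of the coordinates in $Z_i$. We call the strictly positive distribution
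$$P(u)=2^{-n}\prod_{i=0}^{k}\Bigl(1+\tfrac12\chi_i(u)\chi_{i+1}(u)\Bigr)$$
a *component*. In a component, a variable outside all the sets $Z_i$ is independent of all other variables jointly.

Let $x\in Z_0$, $y\in Z_{k+1}$ and $C\subseteq N\setminus\{x,y\}$. There are three cases.

- If $C$ contains one of $Z_1,\dots,Z_k$, the product splits at that variable, and $I(x,C,y)$ holds.
- If a variable of $Z_0\setminus\{x\}$ is outside $C$, summing it out removes the only factor that contains $x$. So $I(x,C,y)$ holds. The same applies to $Z_{k+1}\setminus\{y\}$.
- Otherwise the marginal on $C\cup\{x,y\}$ is proportional to $1+2^{-(k+1)}\chi_0\chi_{k+1}$, and $I(x,C,y)$ fails.

Take one component for each rule $(S,Q)$ in which $S$ contains a guarded pair. Its singletons are the elements of $Q$. The sets $Z_0$ and $Z_{k+1}$ partition $S$ so that every guarded pair in $S$ has one end in each. By Definition 4, every other guarded pair has an end outside $S\cup Q$. So in this component a guarded pair is dependent given $C$ iff the rule opens it at $C$.

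For each unguarded pair $\{x,y\}$, take a component with $k=0$, $Z_0=\{x\}$ and $Z_1=\{y\}$. In it $x$ and $y$ are dependent given every set, and every guarded pair is independent given every set.

We combine the components by the standard product construction. Draw them independently, and let the value of a variable be the tuple of its values in all components. The resulting model $M(R)$ is strictly positive. Conditional mutual information adds over the components, so a statement holds in $M(R)$ iff it holds in each of them. This proves the claim when $X$ and $Y$ are singletons.

If $|X\cup Y|\ge3$, then some $x\in X$ and $y\in Y$ form an unguarded pair, because guarded pairs are disjoint. So $I(X,C,Y)$ fails by Decomposition. Finally, the two premises of Composition cannot both hold with $X$, $Y$ and $W$ nonempty, since $X\cup Y$ and $X\cup W$ would be distinct overlapping guarded pairs. Hence Composition holds. □

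**Lemma 11** *The edge set $J$ can be chosen so that, for uniformly random $\alpha$, any $2s$ or fewer of the values $\alpha(b)$ are independent and uniform in $\Sigma$.*

Proof:

It suffices that the incidence vectors in $\mathbb F_2^A$ of any $2s$ or fewer nodes of $B$ be linearly independent. Let each $b$ choose its four neighbors uniformly and independently.

If the vectors of $j\ge1$ nodes sum to zero, then $j$ is even and these nodes have at most $j/2$ neighbors in each class. We use the bound $\binom uv\le(3u/v)^v$. For a given set of $j$ nodes and a given class, the probability of having at most $j/2$ neighbors is at most
$$\binom m{j/2}\Bigl(\frac j{2m}\Bigr)^j\le\Bigl(\frac{3j}{2m}\Bigr)^{j/2}.$$
For $j\le2s\le m/400$, the probability that some $j$ vectors sum to zero is therefore at most
$$\Bigl(\frac{60m}{j}\Bigr)^j\Bigl(\frac{3j}{2m}\Bigr)^{2j}=\Bigl(\frac{135j}{m}\Bigr)^j\le2^{-j}.$$
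The sum of these bounds over $j\ge2$ is less than 1. □

The last proof uses Håstad's switching lemma [6] in the following form; see [10, Section 4.4], where the constant is smaller. A *$p$-restriction* treats the inputs independently. It leaves each free with probability $p$, and otherwise gives it a uniformly random value.

*Switching lemma.* Let $f$ be a DNF or CNF whose terms or clauses have at most $t$ literals. After a $p$-restriction, $f$ has a decision tree of depth at most $t$, except with probability at most $(10pt)^t$.

**Lemma 12** *For all large $m$, every circuit $\Gamma$ with at most $\lambda^{s/8}$ wires and depth at most $m/(4\log(20m^2))$ satisfies $\Pr[\Gamma(\xi)\ne\Gamma(\xi^*)]\le\lambda^{-1/5}$.*

Proof:

Call the elements of $B\times\Sigma$ *positions*. Let $g$ be a Boolean function of the table and let $U$ be a set of positions. We say that $g$ *needs* $U$ if, when all entries outside $U$ are fixed to their values in $\xi$, the remaining function depends on every entry in $U$. For $F\subseteq B$, put $U_F=\{(b,\alpha(b)):b\in F\}$.

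We first show that for every $g$ computed by a circuit within the stated bounds, and every fixed $F$ with $1\le|F|=j\le2s$,
$$\Pr[g\text{ needs }U_F]\le2\lambda^{-j/4}.\tag{3}$$

*Generating the table.* Put $t=m^2$, $d=\lfloor m/(4\log(20t))\rfloor$ and $p=(20t)^{-d}$. Then $p\ge\lambda^{-1/4}$. Generate $\xi$ in three stages.

1. Keep each position with probability $\lambda^{-1/4}$, and set the others to 0.
2. Apply $d$ successive $1/(20t)$-restrictions to the kept positions. Call the positions that remain free *stars*.
3. Give the stars uniformly random values.

This produces the correct distribution of $\xi$. Different positions are treated independently, and each is a star with probability $\pi=\lambda^{-1/4}p\ge\lambda^{-1/2}$.

An OR of decision trees of depth $t$ is a DNF with terms of at most $t$ literals, and an AND of such trees is a similar CNF. Negation does not change the depth of a tree. We may therefore apply the switching lemma to one layer of gates in each of the $d$ rounds. After the second stage, $g$ has a decision tree of depth at most $t$, except with probability at most
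$$\lambda^{s/8}\,2^{-t}\le\lambda^{-m/2}.$$

*Counting the needed sets of stars.* Suppose that such a tree exists, and fix $\xi$. Let $U$ be a set of $j$ stars that $g$ needs, and let $U'$ be a proper subset of $U$. Consider the $2^{|U'|}$ inputs that agree with $\xi$ outside $U'$. On at least one of them the tree reads a position of $U\setminus U'$. Otherwise the entries in $U\setminus U'$ could not affect the value once the entries outside $U$ are fixed.

So $U$ can be listed one position at a time, with at most $t2^j$ choices for each position given the preceding ones. For large $m$ we have $t2^j\le m^2\lambda^{1/400}\le\lambda^{1/4}$. Hence $g$ needs at most $\lambda^{j/4}$ sets of $j$ stars.

By Lemma 11, $U_F$ is uniform among $\lambda^j$ sets, and it is independent of the three stages. For a fixed $U$, the event that $g$ needs $U$ depends only on the entries outside $U$. It is therefore independent of the event that $U$ consists of stars. Thus
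$$\pi^j\Pr[g\text{ needs }U_F]=\Pr[g\text{ needs }U_F\text{ and }U_F\text{ consists of stars}]\le\lambda^{-m/2}+\lambda^{j/4-j}\le2\lambda^{-3j/4}.$$
Since $\pi^j\ge\lambda^{-j/2}$, this proves (3).

*Following the planted entries through the circuit.* Replace each gate of $\Gamma$ by a chain of gates of fan-in two. There are at most $\lambda^{s/8}$ new gates. Each computes the AND or the OR of some inputs of an old gate, so (3) applies to it.

For $\eta\in\{0,1\}^B$, obtain $\xi^\eta$ from $\xi$ by setting the entry $(b,\alpha(b))$ to 1 whenever $\eta_b=1$. Let $F(g)$ be the set of coordinates on which the function $\eta\mapsto g(\xi^\eta)$ depends. These sets have three properties.

- If $F(g)=F$, then $g$ needs $U_F$. Indeed, the coordinates of $\eta$ outside $F$ may be set to 0 without changing the function.
- If $g$ is a single entry of the table, then $|F(g)|\le1$.
- If $g$ is a gate with inputs $g_1$ and $g_2$, then $F(g)\subseteq F(g_1)\cup F(g_2)$.

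Suppose that $\Gamma(\xi)\ne\Gamma(\xi^*)$. Then $F(\Gamma)$ is not empty. Either $|F(\Gamma)|\le s$, or there is a first gate $g$ with $|F(g)|>s$. In the second case $|F(g)|\le2s$. By (3) and a union bound over the sets $F$ and the gates,
$$\Pr[\Gamma(\xi)\ne\Gamma(\xi^*)]\le\sum_{j=1}^{s}(20m)^j\cdot2\lambda^{-j/4}+\lambda^{s/8}\cdot2^{20m}\cdot2\lambda^{-s/4}.$$
The first term is $O(m\lambda^{-1/4})$ and the second is $2\lambda^{20-s/8}$. Their sum is at most $\lambda^{-1/5}$ for large $m$. □
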